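# A SHORT PROOF OF THE REGRET BOUND FOR CONTEXTUAL EXPLORE-THEN-GALE-SHAPLEY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a two-sided matching market with linear rewards, players can learn their preferences without sampling every arm. Anonymous (2026) shows that the decentralized algorithm CETGS has player-optimal stable regret $O(\max\{d,\,Nd\max_j\pi(j)\}\log T/\Delta^2)$. Here $N$ is the number of players, $d$ the feature dimension, $\pi$ the sampling design, $T$ the horizon and $\Delta$ the preference gap. The original proof relies on bipartite edge coloring and the Kiefer–Wolfowitz theorem. We give a short proof from first principles, for the same algorithm and assumptions. All players need the same samples, so an optimal collision-free schedule is obtained by rotating a single list of arms. The regret then follows from one deterministic deadline for reaching the optimal matching. The leading constant improves from $256$ to $512/3$, and we observe that the bound is always $O(\max\{d,N\}\log T/\Delta^2)$.

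## 1 INTRODUCTION

Stable matchings in two-sided markets can be computed by deferred acceptance when preferences are known (Gale & Shapley, 1962). When players must learn their preferences from noisy rewards, a natural strategy is to explore first and match afterwards. With $K$ unrelated arms this costs $O(K\log T/\Delta^2)$ regret (Zhang et al., 2022; Kong & Li, 2023). Exploration is easy to organize in that setting, because the players visit the arms in round-robin order from different starting points.

Anonymous (2026) removes $K$ from the leading term when rewards are linear in the arms' features. Their algorithm, Contextual Explore-then-Gale-Shapley (CETGS), samples arms in the unequal proportions of an optimal design. Plain round-robin no longer applies, and their analysis turns to edge colorings of a bipartite multigraph.

Edge coloring solves a more general problem than the one that arises. The demands vary from arm to arm but are the same for every player, and for such demands a weighted round-robin is already optimal.

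Our contributions are as follows. (1) We reprove the main theorem of Anonymous (2026), their Theorem 4.1, using this schedule in place of edge coloring. (2) We reduce the remaining analysis to a determinant inequality, an exponential moment and a geometric sum. No theorem from graph theory, optimal design or bandit theory is assumed. (3) We note that the design-dependent factor in the bound never exceeds $\max\{d,N\}$. Their separate results on indifference and on lower bounds are outside our scope.

## 2 RELATED WORK

**Bandit Learning in Matching Markets.** Liu et al. (2020) introduced stable regret and analyzed centralized explore-then-commit. Zhang et al. (2022) and Kong & Li (2023) gave decentralized algorithms that do not need to know the gap. Our proof keeps the standard outline of these works and of Anonymous (2026): accurate estimates give correct rankings, and correct rankings give the optimal matching. The fact that only the top $N$ arms matter appears in Kong & Li (2023).

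**Contextual Matching Markets.** Parikh et al. (2024) obtain logarithmic regret under a spectral assumption on the features. Lin et al. (2026) treat stochastic contexts, with regret of order $\log^2T$ in general and $\log T$ under an eigenvalue assumption. Neither gives the bound considered here. The proof in Anonymous (2026) is the only earlier one we know, and Appendix A compares it with ours.

**Scheduling and Optimal Design.** Edge coloring (König, 1916; Gabow & Kariv, 1978) was used to schedule exploration in matching markets by Athanasopoulos et al. (2025). Our rotation adapts round-robin exploration and the wrap-around rule of McNaughton (1959). We claim only its use in this proof, not the scheduling idea. The determinant argument is the elementary direction of Kiefer & Wolfowitz (1960), and its use with least squares is standard (Lattimore & Szepesvári, 2020, Chapters 20–22). The bound $\pi(j)\le1/d$ is classical; see Atwood (1973).

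## 3 PROBLEM SETTING

There are players $p_1,\dots,p_N$ and arms $a_1,\dots,a_K$, with $N\le K$. The arms have contexts $C_1,\dots,C_K$ spanning $\mathbb R^d$. Player $p_i$ has an unknown vector $\theta_i^*$, and her mean rewards $\mu_{i,j}=\langle\theta_i^*,C_j\rangle\in(0,1]$ are distinct across arms. Each arm ranks the players strictly.

In each round, every player proposes to an arm or abstains. Each arm accepts its favorite proposer, and the resulting matching is public. If $a_j$ accepts $p_i$ in round $t$, she observes $C_j$ and receives $X_i(t)=\mu_{i,j}+\eta_{i,t}$. Otherwise $X_i(t)=0$. The noise is centered and 1-subgaussian: $\mathbb E[e^{u\eta_{i,t}}\mid\text{past}]\le e^{u^2/2}$ for all real $u$.

An assignment of distinct arms to all players is *stable* if it has no blocking pair. A pair $(p,a)$ *blocks* if $p$ prefers $a$ to her own arm and $a$ is unassigned or prefers $p$ to its own player. Let $m^*$ be the stable matching that is best for every player; Lemma B.3 includes its existence. For $T\ge2$, the player-optimal stable regret is

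$$
\mathrm{Reg}_i(T)=\mathbb E\sum_{t=1}^T\big(\mu_{i,m_i^*}-X_i(t)\big).
$$

The gap $\Delta$ is the smallest difference between two of the top $\min\{N+1,K\}$ means of any one player, with $\Delta=1$ if $K=1$. This is the gap specified for the theorem in Table 1 and Appendix F of Anonymous (2026). Their Section 3 refers more loosely to the top $N$ arms.

## 4 THE ALGORITHM FOR STRICT PREFERENCES

We recall CETGS with confidence parameter $\delta=1/T$. Write $\lambda=\log(KT)$.

**Algorithm 1 (CETGS; Anonymous, 2026).**

1. *Indexing.* Spend $N$ rounds on each arm, in which all players not yet accepted by it propose to it. These $NK$ rounds reveal the contexts and the arms' rankings, and give the players distinct indices.

2. *Design.* All players take the same distribution $\pi$ on the arms, maximizing the determinant of $W=\sum_j\pi(j)C_jC_j^\top$.

3. *Exploration.* For phases $l=0,1,\dots$, put $\xi_l=2^{-l}$ and do the following.
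   - Using the routing rule below, match each player with each arm $a_j$ exactly $n_{j,l}=\lceil 2d\lambda4^l\pi(j)\rceil$ times.
   - Each player computes the least-squares estimate $\hat\theta_{i,l}$ from her samples in this phase and sets $\hat\mu_{i,j,l}=\langle\hat\theta_{i,l},C_j\rangle$. She *declares* $a_j$ better than $a_k$ if $\hat\mu_{i,j,l}-\hat\mu_{i,k,l}>2\xi_l$.
   - In one more round, each player signals whether her declarations determine her best $N$ arms in order. Exploration ends if all do.

4. *Commitment.* The players announce their lists in $N^2$ rounds, compute the player-proposing deferred-acceptance matching, and play it from then on.

**Routing rule.** The *load* of a player or arm is the number of outstanding matches involving it. In each round, play a matching of outstanding pairs that covers every player and arm of maximum load. Ties are resolved in a common way that does not depend on rewards.

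### 4.1 THEORETICAL RESULTS

Let $\rho=\max\{d,\ Nd\max_j\pi(j)\}$, and let $s$ be the number of arms with $\pi(j)>0$.

**Theorem 4.1.** *Under CETGS, every player $p_i$ satisfies*

$$
\mathrm{Reg}_i(T)\le\frac{512}{3}\cdot\frac{\rho\log(KT)}{\Delta^2}+NK+N^2+(s+3N)\log_2\frac{16}{\Delta}.\tag{1}
$$

*In particular, $\mathrm{Reg}_i(T)=O\big(\max\{d\log T/\Delta^2,\ Nd\max_j\pi(j)\log T/\Delta^2\}\big)$.*

The proof is in Appendix B. As in the original statement, $O(\cdot)$ suppresses additive terms independent of $T$. The explicit bound in the original proof takes $s\le d(d+1)/2$. For such designs, the whole right side of (1) is at most an absolute constant times that bound, and the coefficient of $\rho\log T/\Delta^2$ falls from $256$ to $512/3$.

**Corollary 4.2.** *Under CETGS, $\mathrm{Reg}_i(T)=O(\max\{d,N\}\log T/\Delta^2)$.*

The corollary is proved in Appendix C.

**Discussion of the tabular case.** For one-hot contexts, $d=K$ and $\pi$ is uniform. Our schedule becomes round-robin in equal blocks, and (1) gives the rate $O(K\log T/\Delta^2)$ of Kong & Li (2023).

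## 5 CONCLUSION

The guarantee for CETGS has an elementary proof close to that of the tabular case. A shared design changes how long each player stays at each arm, but rotating one list still avoids collisions in the fewest possible rounds.

## A COMPARISON WITH THE ORIGINAL PROOF

| Step | Anonymous (2026) | This proof |
|---|---|---|
| Phase length | König's theorem and the results of Gabow and Kariv (Lemmas F.5, J.6) | Rotation of one list (Lemma B.1) |
| Estimation | The Kiefer–Wolfowitz theorem with its support bound, and three quoted tail bounds (Lemmas F.1, J.1–J.4) | One determinant inequality and one exponential moment (Lemma B.2) |
| Regret | Separate conditional expectations for indexing, communication and exploration (Lemmas F.2–F.4, F.6) | One deterministic deadline |
| Final matching | The Gale–Shapley theorem and Lemma F.7 | The same argument, written out (Lemma B.3) |

## B PROOF OF THEOREM 4.1

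Let the algorithm continue past round $T$, counting regret only up to $T$. Put $\ell=\lfloor\log_2(8/\Delta)\rfloor$, so that $4\xi_\ell<\Delta$ and $4^\ell\le64/\Delta^2$.

Let $\mathcal F$ be the event that some phase $l\le\ell$ is run and gives $|\hat\mu_{i,j,l}-\mu_{i,j}|>\xi_l$ for some $i,j$. By Lemma B.2 and a union bound,

$$
\mathbb P(\mathcal F)\le 2N(\ell+1)/T.
$$

Suppose $\mathcal F$ does not occur. In each phase $l\le\ell$, every estimated difference is within $2\xi_l$ of the true one, so every declaration is correct. Each of a player's top $N$ arms beats every lower arm by at least $\Delta>4\xi_\ell$, so all these comparisons are declared in phase $\ell$ if it is reached. Exploration therefore ends by phase $\ell$ with the true lists. By Lemma B.3, the players commit to $m^*$.

By Lemma B.1, phase $l$ and its signaling round together take

$$
\max\Big\{\sum_jn_{j,l},\ N\max_jn_{j,l}\Big\}+1\le 2\rho\lambda4^l+\max\{s,N\}+1\le2\rho\lambda4^l+s+N
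$$

rounds. Also $\sum_{l=0}^{\ell}4^l\le\frac43 4^\ell\le256/(3\Delta^2)$. Outside $\mathcal F$, the matching is thus $m^*$ in every round after the deterministic deadline

$$
\tau=NK+N^2+\frac{512\rho\lambda}{3\Delta^2}+(s+N)(\ell+1).
$$

The noise is centered and the means lie in $(0,1]$, so the expected regret of a round is at most the probability that its matching differs from $m^*$. Hence

$$
\mathrm{Reg}_i(T)\le\tau+T\,\mathbb P(\mathcal F)\le\tau+2N(\ell+1).
$$

Since $\ell+1\le\log_2(16/\Delta)$, this gives (1). ∎

**Lemma B.1.** *Suppose every player needs $n_j$ matches with $a_j$, and $b=\max_jn_j\ge1$. The routing rule can be carried out, and every way of carrying it out takes exactly $D=\max\{\sum_jn_j,\ Nb\}$ rounds.*

*Proof.* The maximum load starts at $D$, and a round obeying the rule lowers it by exactly one. This gives the length.

To carry out the rule, take a circle of $D$ cells. Give each arm $a_j$ a block of $n_j$ consecutive cells and leave the other cells blank. Start the players at cells $0,b,\dots,(N-1)b$. In each round, every player proposes to the arm in her cell, abstaining on a blank, and then advances one cell.

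Since $D\ge Nb$, any two players stay at least $b$ steps apart in both directions. No block has more than $b$ cells, so they never collide. After $D$ rounds each player has visited each cell once, and all demands are met.

This schedule obeys the rule. With $r$ rounds left, the maximum load is at least $r$, because it started at $D$ and falls by at most one per round. All demands are met, so a player or arm with that load is matched in every remaining round. ∎

For example, with $N=3$ and demands $(3,2,2,1)$, we have $D=9$ and the players visit the following arms:

$$
\begin{array}{c|ccccccccc}
p_1&1&1&1&2&2&3&3&4&\cdot\\
p_2&2&2&3&3&4&\cdot&1&1&1\\
p_3&3&4&\cdot&1&1&1&2&2&3
\end{array}
$$

**Lemma B.2.** *For all $i,j,l$, given that phase $l$ is run, the probability that $|\hat\mu_{i,j,l}-\mu_{i,j}|>\xi_l$ is at most $2/(KT)$.*

*Proof.* The contexts span $\mathbb R^d$, so the maximal determinant $\det W$ is positive. Put $h=C_j^\top W^{-1}C_j$. Adding mass $u>0$ to $\pi(j)$ and renormalizing cannot increase the determinant, so

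$$
1+uh=\frac{\det(W+uC_jC_j^\top)}{\det W}\le(1+u)^d.\tag{2}
$$

Letting $u\downarrow0$ gives $h\le d$. The Gram matrix $V=\sum_kn_{k,l}C_kC_k^\top$ satisfies $V\succeq2d\lambda4^lW$, and therefore $C_j^\top V^{-1}C_j\le\xi_l^2/(2\lambda)$.

Condition on the history before the phase and on its schedule. Let $t$ range over the sampling rounds of the phase in which $p_i$ is matched, and let $x_t$ be the context she samples. Then $\hat\theta_{i,l}=V^{-1}\sum_tx_tX_i(t)$, so

$$
Z:=\hat\mu_{i,j,l}-\mu_{i,j}=\sum_tw_t\eta_{i,t},\qquad w_t=C_j^\top V^{-1}x_t.
$$

The weights are fixed and satisfy $\sum_tw_t^2=C_j^\top V^{-1}C_j$. Applying the noise assumption one round at a time gives $\mathbb Ee^{\pm uZ}\le e^{u^2\xi_l^2/(4\lambda)}$. Markov's inequality with $u=2\lambda/\xi_l$ now yields

$$
\mathbb P(|Z|>\xi_l)\le2e^{\lambda-2\lambda}=\frac{2}{KT}.\qquad ∎
$$

The last lemma is the argument of Gale & Shapley (1962), with the top-$N$ observation of Kong & Li (2023). In deferred acceptance, a free player proposes to the best arm on her list that has not rejected her, and each arm holds its best proposer so far.

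**Lemma B.3.** *On the true top-$N$ lists, deferred acceptance returns the player-optimal stable matching of the full market.*

*Proof.* An arm that rejects $p$ holds some other player from then on. There are only $N-1$ other players, so $p$ is rejected at most $N-1$ times and ends up matched. Every arm she prefers to her final one has rejected her and holds a player it prefers. The result is thus stable.

It remains to show that no player is rejected by an arm that she receives in some stable matching. Otherwise, take the first such rejection: $m$ is stable and $a=m(p)$ rejects $p$ in favor of $p'$. By then $p'$ has been rejected by every arm she prefers to $a$, but not by $m(p')\ne a$. So she prefers $a$ to $m(p')$, and $(p',a)$ blocks $m$, a contradiction. ∎

The blocking arm in this argument is assigned under $m$. The benchmark is therefore the same if only assigned arms may block, as in the wording of Anonymous (2026).

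## C COMPLEMENTARY RESULTS

Nothing in this appendix is used in the proof of Theorem 4.1.

**Proof of Corollary 4.2.** If $\pi(j)>0$, then (2) also holds for small negative $u$, which forces $h=d$. The matrix $W-\pi(j)C_jC_j^\top$ is positive semidefinite and has determinant $(1-d\pi(j))\det W$. Hence $\pi(j)\le1/d$ and $\rho\le\max\{d,N\}$. ∎

**Other routing choices.** Theorem 4.1 covers every schedule that obeys the routing rule. An implementation that ignores the rotation and picks any admissible matching in each round also cannot get stuck. This follows from König's theorem, or directly from the standard extreme-point argument for bipartite matchings, which we include for completeness.

Consider nonnegative weights $x_e$ on the outstanding pairs, with total at most $1$ at every vertex and exactly $1$ at every vertex of maximum load. Dividing the outstanding demands by the maximum load gives one such weighting. Choose one that maximizes $\sum_ex_e^2$.

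If some weights lie in $(0,1)$, the graph of these edges contains an even cycle or a path between two leaves. At such a leaf no other edge has positive weight, so its total is below $1$. Alternately adding and subtracting $\varepsilon$ along the cycle or path is then feasible for small $\varepsilon$ of either sign. One of the signs increases $\sum_ex_e^2$, a contradiction. All weights are therefore $0$ or $1$, and they define an admissible matching.

This argument does not need equal demands. Thus (1) also holds when the players use different optimal designs $\pi_i$, with $\rho$ and $s$ replaced by their maxima over the players.
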